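\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Exp}{Exp}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ba}{\bar\alpha}
\newcommand{\bb}{\bar\beta}
\setlist[enumerate]{label=(\roman*)}

\title{Random Matching Markets with Unpopular Agents:\\ A Median Law for Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

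\begin{abstract}
In a balanced random matching market with a fixed set of popularity tiers,
average ranks in the man-optimal stable matching are known to concentrate, at
order $\ln n$ for men and $n/\ln n$ for women. We determine what replaces this
result when some agents have arbitrarily small public scores. We assume that
scores lie in $(0,1]$ and that their reciprocals, capped at $n/\ln n$, are
uniformly integrable.

Average rank remains proportional to the capped reciprocal score, but the
constant of proportionality can be random. We attach an explicit independent
random variable to each of the $2n$ agents. The constant is asymptotically
distributed as their lower median in the man-optimal matching, and as their
upper median in the woman-optimal matching. It follows that lowering one score
in a tiered market can destroy concentration. Lowering an arbitrarily slowly
growing number of scores can move every stable matching to a prescribed point
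far from both ends of Pittel's rank hyperbola, while a bounded number cannot.
For i.i.d.\ scores with distribution functions $s^p$ and $s^q$ on the two sides,
where $p,q>1$, the core has a phase transition at $1/p+1/q=1$.
\end{abstract}

\section{Introduction}

A stable matching \cite{GS62} is rarely unique in a balanced market with
uniformly random preferences. With $n$ agents on each side, the men's average
rank ranges from about $\ln n$ to about $n/\ln n$ over the stable matchings, and
the product of the two sides' average ranks stays close to $n$
\cite{Pit89,Pit92}. The side that proposes in deferred acceptance (DA) obtains
its preferred end of this hyperbola.

Ashlagi, Braverman, Saberi, Thomas and Zhao \cite{ABSTZ21} computed the
man-optimal end in \emph{tiered markets}. There, lists are sampled in proportion
to public scores, and each side has a fixed number of tiers with fixed scores and
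fixed proportions. They show that a tier's average rank concentrates, is
inversely proportional to its score, and differs from the uniform case by a
constant factor. They leave open tiers of sublinear size and scores that change
with $n$. Their formulas contain the smallest score on the women's side, so it is
natural to ask how much control a few unpopular agents have over everyone else.

Formally, let woman $w$ have score $\alpha_w\in(0,1]$ and man $m$ have score
$\beta_m\in(0,1]$, with averages $\ba$ and $\bb$. Let $u_v$ be the reciprocal of
agent $v$'s score, capped at $n/\ln n$, and let $A$ and $B$ be the averages of
$u_v$ over the women and over the men. We assume that the $u_v$ are uniformly
integrable (Assumption~\ref{as:regular}). This allows $o(\ln n)$ agents to have
arbitrarily small scores, and it allows i.i.d.\ scores whose reciprocals have
finite mean. Informally, a matching has \emph{level} $\tau$ if, on average over
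large groups, man $m$ has rank $\ba\tau u_m$ and woman $w$ has rank
$\bb(n/\tau)u_w$. Take independent $\Exp(1)$ variables $E_v$, and give each agent
a \emph{clock}
\begin{equation}\label{eq:clocks}
  \xi_w=\frac{E_w}{B\alpha_w},\qquad \xi_m=\frac{nA\beta_m}{E_m}.
\end{equation}
Let $T_M\le T_W$ be the $n$th and $(n+1)$th smallest of the $2n$ clocks. Under
our assumption, the following hold as $n\to\infty$.
\begin{enumerate}
\item (Theorem~\ref{thm:main}.) Up to a factor $1+o(1)$, the level of the
  man-optimal matching is distributed as $T_M$, and the level of the
  woman-optimal matching is distributed as $T_W$.
\item (Theorem~\ref{thm:core}.) All stable matchings have asymptotically the same
  level if and only if $T_W/T_M\to1$ in probability. In that case almost every
  agent has a unique stable partner. If instead the ratio diverges, a typical
  agent's number of stable partners is asymptotic to its logarithm.
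\item (Corollaries~\ref{cor:one} and~\ref{cor:pin}.) In a tiered market, one
  woman with score of order $1/\ln n$ destroys concentration. For any $t$ with
  $\ln n\ll t\ll n/\ln n$, lowering an arbitrarily slowly growing number of scores
  can force every stable matching to have level $(1+o(1))t$ with high
  probability. Lowering a bounded number cannot.
\item (Corollary~\ref{cor:iid}.) Let the scores be independent with
  $\P[\alpha_w\le s]=s^p$ and $\P[\beta_m\le s]=s^q$, where $p,q>1$. If
  $1/p+1/q<1$, the men's average rank under DA has order $n^{1/p}$ and a
  Fr\'echet limit, and a typical agent has about $(1-1/p-1/q)\ln n$ stable
  partners. If $1/p+1/q>1$, the men's average rank concentrates at order
  $n^{q/(p+q)}$ in all stable matchings, and a typical agent has one stable
  partner.
\end{enumerate}

\subparagraph*{Intuition and Observations.}
The level rises as the men make proposals. At level $\tau$, woman $w$ expects to
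have received $B\alpha_w\tau$ proposals, so her first one arrives at a level
distributed like $\xi_w$. At the same level, about $nA\beta_m/\tau$ women are
willing to accept man $m$, so the last of them is lost at a level distributed
like $\xi_m$. The women who have not been reached and the men who have run out of
options can only marry one another. Their numbers must therefore agree:
\[
  \#\{w:\xi_w>\tau\}=\#\{m:\xi_m\le\tau\}.
\]
This equation says that exactly $n$ clocks are at most $\tau$.

In a tiered market, all the women's clocks precede all the men's. Then $T_M$ is
the largest of the women's clocks, which is the coupon collector time of
\cite{ABSTZ21}. The advantage of proposing is the gap between the two groups of
clocks. Unpopular agents have clocks inside this gap, and a few of them are enough
to close it. For example, after $O(\ln\ln n)$ scores are lowered in a uniform
market, man-proposing DA can give the men average rank $n^{0.99}$ and the women
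average rank $n^{0.01}$.

\subparagraph*{Techniques.}
One agent can change the answer, so the count above must be justified with no
additive error. We run DA in continuous time up to a fixed horizon and mark in
advance each woman's best potential proposal. A man who makes a marked proposal is
not rejected before the horizon. The marks arrive at an almost constant rate, so a
time change bounds each man's progress by his own independent exponential
variable. We do not need to follow any rejection chains.

This yields a lower bound on the man-optimal level. To obtain a lower bound on the
woman-optimal level from the same process, we let a large constant number of women
truncate their lists. Exchanging the two sides turns these two lower bounds into
the matching upper bounds.

\subsection{Related literature}

The coupon collector analysis of DA is due to Wilson \cite{Wil72}. The extreme
ranks, the hyperbola and the number of stable partners in uniform markets were
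found in \cite{Pit89,KMP90,Pit92}. Our count of stable partners uses the record
process of Knuth, Motwani and Pittel \cite{KMP90}.

The closest papers are \cite{ABSTZ21} and its successor by Ashlagi, Braverman and
Zhao \cite{ABZ23}. The latter allows personalized scores and shows that rescaled
ranks are approximately exponential in every stable matching. Both assume bounded
score ratios. With public scores, this keeps the two groups of clocks apart.
Gimbert, Mathieu and Mauras \cite{GMM19} allow arbitrary public scores and bound
the expected number of stable pairs by $n(1+\ln n)$. They also show that most
agents have a unique stable partner when scores decay geometrically on one side
and are equal on the other.

Ashlagi, Kanoria and Leshno \cite{AKL17} showed that one extra agent moves all
stable matchings of a uniform market to one end of the hyperbola. Kupfer
\cite{Kup20,Kup26} showed that one strategic woman moves DA close to the opposite
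end, and found a nondegenerate limit law for the resulting ranks. Our use of
truncation to move through the stable matchings follows this line of work; see
also \cite{NNV21}. For uniform markets with incomplete lists, Kanoria, Min and
Qian \cite{KMQ20} locate the ranks by equating the numbers of unmatched men and
women; see also Pittel \cite{Pit24}. The heuristic above is an agent-by-agent
version of their balance condition. In our markets, lists are complete and all
agents are truthful.

Section~\ref{sec:defs} sets up the model, and Section~\ref{sec:run} couples DA
with the clocks. Sections~\ref{sec:rank} and~\ref{sec:core} give the theorems on
ranks and on stable partners. Section~\ref{sec:examples} contains the examples.
The longer proofs are in the appendices.

\section{Definitions and Preliminaries}\label{sec:defs}

The market has a set $M$ of men and a set $W$ of women, each of size $n$. Scores
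are deterministic and may depend on $n$. For each pair, draw independent
exponential \emph{values} $X_{mw}$ of rate $\alpha_w$ and $Y_{mw}$ of rate
$\beta_m$. Man $m$ ranks the women by increasing $X_{mw}$, and woman $w$ ranks the
men by increasing $Y_{mw}$. This is equivalent to sampling each list without
replacement in proportion to the scores. We write $r_v(\mu)$ for the position of
$v$'s partner in the matching $\mu$ on $v$'s list.

We use the following classical facts \cite{GS62,MW70}. Man-proposing DA produces
the man-optimal stable matching $\mu_M$, whatever the order of proposals. Its
outcome is also stable, for the reported lists, when women declare some men
unacceptable. Every agent ranks each of their stable partners between their
partners in $\mu_M$ and in the woman-optimal stable matching $\mu_W$.

\begin{assumption}\label{as:regular}
The score $s_v$ of each agent $v$ lies in $(0,1]$. With
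$u_v=\min(1/s_v,\,n/\ln n)$,
\[
  \rho(c):=\limsup_{n\to\infty}\frac1n\sum_{v:\,s_v<c}u_v
  \quad\text{tends to $0$ as }c\to0.
\]
\end{assumption}

This assumption is in force throughout. Since $u_v\ge1$, at most
$(\rho(c)+o(1))n$ agents have score below $c$. Hence $\ba,\bb=\Theta(1)$ and
$1\le A,B=O(1)$.

\subsection{Levels and clocks}

\begin{definition}
A \emph{large set} is a deterministic set $S=S_n$ of $\Omega(n)$ agents, all on
the same side. The level of a perfect matching $\mu$, as measured on $S$, is
\[
  \ell_S(\mu)=\frac{\sum_{m\in S}r_m(\mu)}{\ba\sum_{m\in S}u_m}
  \quad\text{if }S\subseteq M,
  \qquad
  \ell_S(\mu)=\frac{n\bb\sum_{w\in S}u_w}{\sum_{w\in S}r_w(\mu)}
  \quad\text{if }S\subseteq W.
\]
The \emph{level} of $\mu$ is $\tau(\mu)=\ell_M(\mu)$. Thus the men's average rank
is $\ba B\,\tau(\mu)$.
\end{definition}

Every stable $\mu$ satisfies $\ell_S(\mu_M)\le\ell_S(\mu)\le\ell_S(\mu_W)$. The
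definitions are symmetric. Exchanging the two sides replaces $\ell_S$ by
$n/\ell_S$, each clock $\xi_v$ by $n/\xi_v$, and $(T_M,T_W)$ by $(n/T_W,n/T_M)$.

Call a sequence $t=t_n$ \emph{moderate} if $\min(t,n/t)=\Omega(\ln n)$. For such a
sequence, uniformly over the agents,
\begin{equation}\label{eq:cap}
  \min\Big(\frac{t}{n\beta_m},1\Big)=O\Big(\frac{tu_m}{n}\Big),\qquad
  \min\Big(\frac1{\alpha_wt},1\Big)=O\Big(\frac{u_w}{t}\Big).
\end{equation}
Let $t_M$ and $t_W$ be the medians of the distributions of $T_M$ and $T_W$. The
next two lemmas are proved in Appendix~\ref{app:prob}.

\begin{lemma}\label{lem:tight}
For $*\in\{M,W\}$, the sequence $t_*$ is moderate and $\Var(\ln T_*)$ is at most
an absolute constant. In particular, $\ln(T_*/t_*)$ is tight.
\end{lemma}

\begin{lemma}\label{lem:values}
Fix $\eps\in(0,1/20)$. There are random variables $D_v\ge0$, with
$\max_v\E D_v=O(1)$, such that for every man $m$ and all $x\ge0$,
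\[
  (1-2\eps)n\ba\min(x,\eps)-D_m\le\#\{w:X_{mw}\le x\}\le(1+\eps)n\ba x+D_m .
\]
The same bounds hold for $\#\{m:Y_{mw}\le x\}$, with $\bb$ and $D_w$.
\end{lemma}

We also use Meyer's time change theorem, in the following form.

\begin{lemma}[\cite{Mey71,BN88}]\label{lem:time}
Let $N_1,\dots,N_j$ be counting processes on a bounded time interval, adapted to a
filtration $(\mathcal F_s)$, with no common jumps and with continuous compensators
$\Lambda_1,\dots,\Lambda_j$. On an extension of the probability space there are
independent rate-one Poisson processes $P_1,\dots,P_j$, independent of
$\mathcal F_0$, such that $N_i(s)=P_i(\Lambda_i(s))$.
\end{lemma}

The usual statement requires the compensators to diverge. To obtain this form,
condition on $\mathcal F_0$ and continue each $N_i$ by an independent Poisson
process after the interval ends.

\subparagraph*{Notation.}
An event holds \emph{with high probability} (whp) if its probability tends to $1$.
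We write $O_P$ and $o_P$ for bounds in probability, and $f\ll g$ for $f=o(g)$.
Implicit constants may depend on the sequences of scores, on the moderate sequence
under discussion, and on fixed parameters such as $\eps$.

\section{Deferred Acceptance and the Clocks}\label{sec:run}

Fix a moderate $t$, a constant $\eps\in(0,1/20)$, and a constant integer $k$ which
is either $0$ or at least $2$. Define
\[
  H(x)=\sum_{w}\frac{1-e^{-\alpha_wx}}{\alpha_w}.
\]
Since $H(L)\ge(1-e^{-cL})\sum_{\alpha_w\ge c}u_w$, we can choose a constant $L$
such that $H(L)\ge(1-\eps)nA$ for large $n$. Call the $k$ women of highest score
\emph{selective}. Their scores are $\Omega(1)$. A selective woman $w$ rejects every
proposal whose value $Y_{mw}$ exceeds
\[
  \theta_w=\frac{\ln k}{(1-4\eps)\alpha_wt}.
\]

\begin{definition}
The \emph{run} is the following partial execution of DA. Each man has a position
$x_m$, initially $0$. He is \emph{held} if a woman holds his proposal,
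\emph{retired} if he is not held and $x_m=L$, and \emph{waiting} otherwise. The
waiting man of least index is \emph{active}, and his position increases at speed
$1/\beta_m$. When it reaches $X_{mw}$ he proposes to $w$, who keeps her best
acceptable proposal. The run \emph{stalls} if no man is waiting. It ends when it
stalls or at time $(1-\eps)t$, whichever comes first. Its ending time is $\sigma$.
\end{definition}

At any time $s\le\sigma$ we have $\sum_m\beta_mx_m(s)=s$. By memorylessness, if $m$
is active and has not yet proposed to $w$, then he makes her a proposal with value
in $dy$ at rate
\begin{equation}\label{eq:rate}
  \alpha_we^{-\beta_my}\,dy .
\end{equation}

\subsection{Coupling with independent clocks}

The following proposition is the main technical step. It is proved in
Appendix~\ref{app:coupling}.

\begin{proposition}\label{prop:coupling}
There are a constant $h$ and a coupling of the market with independent $\Exp(1)$
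variables $(E_v)_{v\in M\cup W}$ such that whp, throughout the run:
\begin{enumerate}
\item every man satisfies $(1-\eps)\beta_mH(x_m)\le tE_m$;
\item every woman who has received a proposal satisfies
  $E_w\le\alpha_w(h+\sum_mx_m)$.
\end{enumerate}
\end{proposition}

Define the clocks \eqref{eq:clocks} from these variables. Put
$z_m=tE_m/(n\beta_m)$ and $\delta=\eps^2/100$, and call $m$ \emph{ordinary} if
$z_m\le\delta$.

\begin{lemma}\label{lem:sums}
All but $o_P(t)$ men are ordinary. For any deterministic $S\subseteq M$,
\[
  \sum_{m\in S\text{ ordinary}}z_m=\frac tn\sum_{m\in S}u_m+o_P(t).
\]
\end{lemma}
\begin{proof}
Fix $c>0$. Uniformly over men with $\beta_m\ge c$, we have
$\P[z_m>\delta]=e^{-\delta n\beta_m/t}=o(t/n)$, and $z_m\mathbf 1[z_m\le\delta]$
has mean $(1+o(1))tu_m/n$ and variance $O(t^2/n^2)$. Both claims follow for these
men. For every man, \eqref{eq:cap} shows that the same probability and mean are
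$O(tu_m/n)$, with a constant independent of $c$. So the men with $\beta_m<c$
contribute $O(t)(\rho(c)+o(1))$ in expectation to each quantity in the lemma. Let
$c\to0$.
\end{proof}

For a woman $w$, let $G_w(s)=\sum_m\beta_m\min(x_m(s),X_{mw})$. This is the amount
of time before $s$ during which the active man had not yet proposed to her.

\begin{corollary}\label{cor:good}
With high probability, at all times $s\le\sigma$:
\begin{enumerate}
\item every ordinary man has $x_m\le(1+2\eps)z_m$;
\item every retired man, and every woman who has received a proposal, has clock at
  most $(1+3\eps)t$;
\item every woman has $G_w(s)\ge s-\eps t$.
\end{enumerate}
\end{corollary}
\begin{proof}
Scores are at most $1$, so $H(x)\ge n(1-e^{-x})$.
Proposition~\ref{prop:coupling}(i) then gives $1-e^{-x_m}\le z_m/(1-\eps)$. For an
ordinary man this implies $x_m\le z_m/(1-\eps-\delta)\le(1+2\eps)z_m$, proving (i).

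A retired man has $H(x_m)\ge(1-\eps)nA$, so
$\xi_m\le t/(1-\eps)^2\le(1+3\eps)t$. By (i), Lemma~\ref{lem:sums} and $x_m\le L$,
we have $\sum_mx_m\le(1+2\eps)Bt+o_P(t)$. Since $t\to\infty$,
Proposition~\ref{prop:coupling}(ii) now gives the bound on the women's clocks.

For (iii), note that $s-G_w(s)$ is at most the sum of $\beta_mx_m$ over men with
$X_{mw}<x_m$. Men who are not ordinary contribute $o_P(t)$ in total. An ordinary
man has $x_m\le2\delta$ and $\beta_mx_m\le2tE_m/n$. With high probability
$\sum_mE_m^2\le3n$, and by a Chernoff bound every woman has at most $3\delta n$ men
with $X_{mw}\le2\delta$. By Cauchy--Schwarz, the ordinary men contribute at most
$6\sqrt\delta\,t=0.6\,\eps t$.
\end{proof}

\begin{lemma}\label{lem:thresholds}
Fix a deterministic threshold $y_w>0$ for each woman. There are independent
$\Exp(1)$ variables $(F_w)$ with the following property for all $s\le\sigma$. If
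$w$ has received a proposal of value at most $y_w$ by time $s$, then
$F_w\le\alpha_wy_ws$. If she has not, then
$F_w\ge\alpha_w(1-e^{-y_w})G_w(s)$.
\end{lemma}
\begin{proof}
By \eqref{eq:rate}, her first such proposal arrives at rate
$\alpha_w(1-e^{-\beta_my_w})/\beta_m$ when the active man $m$ has not yet proposed
to her, and at rate $0$ otherwise. The former rate lies between
$\alpha_w(1-e^{-y_w})$ and $\alpha_wy_w$. Apply Lemma~\ref{lem:time} to these first
arrivals, in the filtration generated by the run.
\end{proof}

The variables $F_w$ need not be independent of the clocks. We only combine the two
families through union bounds.

\subsection{The length of the run}

Let $s_0=(1-5\eps)t$. Say that a perfect matching $\mu$ \emph{extends the run} if
$\sigma\ge s_0$, every man has $X_{m\mu(m)}\ge x_m(s_0)$, and every woman likes her
partner at least as much as every proposal she received by time $s_0$. Below,
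$\mu_M$ and $\mu_W$ always refer to the original, untruncated preferences.

\begin{proposition}\label{prop:length}
Let $t_1=(1+3\eps)t$.
\begin{enumerate}
\item If $k=0$, then $\P[\mu_M\text{ extends the run}]\ge\P[T_M>t_1]-o(1)$.
\item If $k\ge2$, then
  $\P[\mu_W\text{ extends the run}]\ge\P[T_W>t_1]-\eta_k-o(1)$, where $\eta_k\to0$
  as $k\to\infty$ with $\eps$ fixed.
\end{enumerate}
\end{proposition}
\begin{proof}
Assume the conclusions of Corollary~\ref{cor:good}. If the run stalls, every man
with $\xi_m>t_1$ is held, and the women holding these men have $\xi_w\le t_1$.
Hence
\begin{equation}\label{eq:count}
  \#\{w:\xi_w\le t_1\}\ge\#\{m:\xi_m>t_1\}=n-\#\{m:\xi_m\le t_1\},
\end{equation}
which says that $T_M\le t_1$. So if $T_M>t_1$, then $\sigma=(1-\eps)t$. When $k=0$
the run can be continued to a full execution of DA, so $\mu_M$ extends it. This
proves (i).

For (ii), apply Lemma~\ref{lem:thresholds} with threshold $\theta_w$ for each
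selective woman. The largest of their $k$ variables $F_w$ lies strictly between
$(1-\eps)\ln k$ and $(1+\eps)\ln k$, except with a probability $\eta_k$ tending to
$0$. Their clocks are at most $t_1$ whp. Assume both events, and suppose that
$T_W>t_1$.

We claim that every selective woman holds a proposal at time $\sigma$. If the run
stalls and one of them holds none, she is an additional woman on the left side of
\eqref{eq:count}. At least $n+1$ clocks are then at most $t_1$, contradicting
$T_W>t_1$. If the run does not stall, then for large $n$,
\[
  \alpha_w(1-e^{-\theta_w})G_w(\sigma)
  \ge(1-o(1))\frac{1-2\eps}{1-4\eps}\ln k>(1+\eps)\ln k>F_w
\]
for every selective $w$, so she has received an acceptable proposal. This proves
the claim. Applying Lemma~\ref{lem:thresholds} to the selective woman with the
largest $F_w$ gives
$\sigma\ge F_w/(\alpha_w\theta_w)>(1-\eps)(1-4\eps)t\ge s_0$.

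Now let the retired men resume, keep the truncations, and finish DA. Call the
outcome $\nu$. An unmatched man would have proposed to every woman. All
nonselective women would then be matched, and the selective women already are,
which is impossible. So $\nu$ is perfect, and it extends the run. It is also stable
for the original preferences, because a man whom a selective woman prefers to her
partner is acceptable to her. Every man is weakly worse off in $\mu_W$ than in
$\nu$, and every woman is weakly better off. Hence $\mu_W$ extends the run.
\end{proof}

\section{Rank Achieved by the Two Sides}\label{sec:rank}

A long run forces a high level. For the men, the upper bounds of
Corollary~\ref{cor:good}(i), weighted by the scores, sum to little more than the
elapsed time. They must therefore be nearly attained on average. For the women,
Lemma~\ref{lem:thresholds} bounds the best value received. Appendix~\ref{app:rank}
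turns these observations into the following statement.

\begin{proposition}\label{prop:rank}
Let $S$ be a large set with $|S|\ge\kappa n$. With high probability, every matching
$\mu$ that extends the run satisfies
\[
  \ell_S(\mu)\ge\Big(1-8\eps-\frac{\rho(\sqrt\eps)+7\sqrt\eps}{\kappa}\Big)t .
\]
\end{proposition}

\begin{theorem}[Median law]\label{thm:main}
Under Assumption~\ref{as:regular}, the following hold for each $*\in\{M,W\}$.
\begin{enumerate}
\item The market can be coupled with the clocks so that $\tau(\mu_*)/T_*\to1$ in
  probability.
\item For every large set $S$, we have $\ell_S(\mu_*)/\tau(\mu_*)\to1$ in
  probability.
\end{enumerate}
The coupling in \textup{(i)} may depend on $*$.
\end{theorem}
\begin{proof}
Fix $*$ and $S$. Let $\ell^-$ and $\ell^+$ be the smaller and the larger of
$\tau(\mu_*)$ and $\ell_S(\mu_*)$. Let $t$ be moderate and $\gamma\in(0,1)$. Combine
Proposition~\ref{prop:length} with Proposition~\ref{prop:rank} for the sets $M$ and
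$S$. Taking $\eps$ small and then, if $*=W$, taking $k$ arbitrarily large gives
\begin{equation}\label{eq:lower}
  \P[\ell^-\ge(1-\gamma)t]\ge\P[T_*>(1+\gamma)t]-o(1).
\end{equation}
This argument works for any two large sets and for both extreme matchings. We may
therefore apply it with the sides exchanged and with $n/t$ in place of $t$, which
gives
\begin{equation}\label{eq:upper}
  \P[\ell^+\le t/(1-\gamma)]\ge\P[T_*<t/(1+\gamma)]-o(1).
\end{equation}

By Lemma~\ref{lem:tight}, every subsequence has a further subsequence along which
$\ln(T_*/t_*)$ converges in distribution. Let $\Phi$ be the limiting distribution
function, and let $x$ be a continuity point of $\Phi$. Constant multiples of $t_*$
are moderate, so \eqref{eq:lower} and \eqref{eq:upper} with $\gamma\to0$ give
\[
  \limsup\P[\ln(\ell^-/t_*)\le x]\le\Phi(x)\le\liminf\P[\ln(\ell^+/t_*)\le x].
\]
Since $\ell^-\le\ell^+$, both $\ln(\ell^\pm/t_*)$ converge in distribution to
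$\Phi$, and so does $\ln(\tau(\mu_*)/t_*)$. The quantile coupling of $\tau(\mu_*)$
and $T_*$ then gives (i). The nonnegative variable
$\arctan\ln(\ell^+/t_*)-\arctan\ln(\ell^-/t_*)$ has expectation tending to $0$. By
tightness, $\ell^+/\ell^-\to1$ in probability, which is (ii).
\end{proof}

By Lemma~\ref{lem:tight}, the scores always determine the two extreme levels up to
a factor that is bounded in probability. Corollary~\ref{cor:one} shows that this
factor need not tend to $1$.

\begin{remark}\label{rem:sharp}
Assumption~\ref{as:regular} permits $o(\ln n)$ arbitrarily small scores, and the
theorem as stated fails with $\ln n$ of them. Give score $2^{-n}$ to
$\lceil\ln n\rceil$ agents on each side, and score $1$ to the rest. With high
probability the low-score agents are last on every list, and so they marry each
other. By \cite{Pit89}, the other men have average rank $(1+o_P(1))\ln n$ in
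$\mu_M$. The low-score men add another $(1+o(1))\ln n$ to the overall average.
Since $\ba\to1$ and $B\to2$, we get $\tau(\mu_M)=(1+o_P(1))\ln n$, whereas
$T_M=(\frac12+o_P(1))\ln n$.
\end{remark}

\section{The Number of Stable Partners}\label{sec:core}

Each successive stable husband of a woman multiplies her value by an almost uniform
random factor. Her values in $\mu_M$ and $\mu_W$ are typically of order $1/t_M$ and
$1/t_W$. The gap between the two middle clocks therefore controls the size of the
core. The proof is in Appendix~\ref{app:core}.

\begin{theorem}\label{thm:core}
Suppose Assumption~\ref{as:regular} holds.
\begin{enumerate}
\item We have $\tau(\mu_W)/\tau(\mu_M)\to1$ in probability if and only if
  $T_W/T_M\to1$ in probability. In that case all but $o_P(n)$ agents have a unique
  stable partner.
\item If $t_W/t_M\to\infty$, then a uniformly random agent has
  $(1+o_P(1))\ln(t_W/t_M)$ stable partners.
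\end{enumerate}
\end{theorem}

\section{Markets with Small Tiers or Power-Law Scores}\label{sec:examples}

\subsection{Small tiers}

Start with a tiered market, rescaled so that its scores lie in $(0,1]$. Let
$\alpha_{\min}$ be its lowest score on the women's side. With high probability,
every woman's clock is $O(\ln n)$ and every man's clock is $\Omega(n/\ln n)$. Thus
\[
  T_M=\max_w\xi_w=(1+o_P(1))\,t^{\mathrm{tier}}\quad\text{whp},
  \qquad\text{where }t^{\mathrm{tier}}=\frac{\ln n}{B\alpha_{\min}},
\]
and Theorem~\ref{thm:main} recovers both rank concentration theorems of
\cite{ABSTZ21}. Lowering $o(\ln n)$ scores preserves Assumption~\ref{as:regular}
and changes $\ba,\bb,A,B$ by $o(1)$. In the next two statements, $A$, $B$ and
$\alpha_{\min}$ refer to the original tiered market.

\begin{corollary}\label{cor:one}
Lower one woman's score to $\lambda\alpha_{\min}/\ln n$, where $\lambda>0$ is fixed.
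Then $\tau(\mu_M)/t^{\mathrm{tier}}$ converges in distribution to
$\max(1,E/\lambda)$, where $E\sim\Exp(1)$. In particular, the average rank in
$\mu_M$ fails to concentrate in each of the original tiers.
\end{corollary}
\begin{proof}
Her clock is $(1+o(1))t^{\mathrm{tier}}E/\lambda$, and whp $T_M$ is still the
largest of the women's clocks. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}\label{cor:pin}
Let $\ln n\ll t\ll n/\ln n$.
\begin{enumerate}
\item Let $1\ll j\ll\ln n$. Lower the scores of $j$ women to $1/(Bt)$ and the scores
  of $j$ men to $t/(nA)$. For every large set $S$, we have
  $\ell_S(\mu)=(1+o_P(1))t$ uniformly over all stable matchings $\mu$. All but
  $o_P(n)$ agents have a unique stable partner.
\item Let $j$ be fixed, and lower at most $j$ scores in any way. For every
  $\gamma>0$ and $*\in\{M,W\}$,
  \[
    \P\big[\,|\ln(\tau(\mu_*)/t)|\le\gamma\,\big]\le j\gamma+o(1).
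  \]
\end{enumerate}
\end{corollary}
\begin{proof}
With high probability, the unchanged women have clocks $o(t)$ and the unchanged men
have clocks $\omega(t)$. In (i), the number of clocks below $xt$, for fixed $x>0$,
is therefore
\[
  n-je^{-x}+je^{-1/x}+o_P(j).
\]
With high probability this is below $n$ if $x<1$, and above $n+1$ if $x>1$. So
$T_M/t$ and $T_W/t$ tend to $1$ in probability, and Theorems~\ref{thm:main}
and~\ref{thm:core} apply.

In (ii), whp only the changed clocks can lie within a fixed factor of $t$. The
logarithm of a clock has density at most $1/e$. Hence
$\P[|\ln(T_*/t)|\le e\gamma/2]\le j\gamma+o(1)$. Since $e/2>1$,
Theorem~\ref{thm:main} gives the claim.
\end{proof}

\subsection{Scores drawn from a fixed distribution}

The same effects occur when the distribution of scores does not depend on $n$.

\begin{corollary}\label{cor:iid}
Fix $p,q>1$. Draw all scores independently, with $\P[\alpha_w\le s]=s^p$ and
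$\P[\beta_m\le s]=s^q$ for $s\in(0,1]$. Put
\[
  c_W=\Gamma(p+1)(1-1/q)^p,\qquad c_M=\Gamma(q+1)(1-1/p)^q .
\]
\begin{enumerate}
\item If $1/p+1/q<1$, the men's average rank $R$ in $\mu_M$ satisfies
  \[
    \P\Big[R\le x\,\frac{p}{p+1}\big(\Gamma(p+1)n\big)^{1/p}\Big]\to e^{-x^{-p}}
    \qquad(x>0).
  \]
  A uniformly random agent has $(1-1/p-1/q+o_P(1))\ln n$ stable partners.
\item If $1/p+1/q=1$, then for $x>0$,
  \[
    \P[\tau(\mu_M)\le xn^{1/p}]\to\P[N_W\le N_M],\qquad
    \P[\tau(\mu_W)\le xn^{1/p}]\to\P[N_W<N_M],
  \]
  where $N_W$ and $N_M$ are independent Poisson variables with means $c_Wx^{-p}$
  and $c_Mx^q$.
\item If $1/p+1/q>1$, then uniformly over all stable matchings $\mu$,
  \[
    \tau(\mu)=(1+o_P(1))\,(c_W/c_M)^{1/(p+q)}\,n^{q/(p+q)} .
  \]
  All but $o_P(n)$ agents have a unique stable partner.
\end{enumerate}
\end{corollary}
\begin{proof}
Take the scores from two infinite i.i.d.\ sequences. By the strong law of large
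numbers, Assumption~\ref{as:regular} holds almost surely, with $\ba\to p/(p+1)$,
$A\to p/(p-1)$ and $B\to q/(q-1)$. We may thus apply our theorems conditionally on
the scores. When a hypothesis of Theorem~\ref{thm:core} holds only in probability
over the scores, we apply it along almost surely convergent subsequences.

Replace $A$ and $B$ by their limits in \eqref{eq:clocks}. This changes all clocks by
a factor $1+o(1)$, and makes them independent when we average over the scores. Let
$N_W(t)$ count the women's clocks above $t$, and let $N_M(t)$ count the men's clocks
at most $t$. Then $T_M\le t$ exactly when $N_W(t)\le N_M(t)$, and $T_W\le t$ exactly
when $N_W(t)<N_M(t)$. As $\lambda\to\infty$, we have
$\int_0^1ps^{p-1}e^{-\lambda s}ds\sim\Gamma(p+1)\lambda^{-p}$. So for $1\ll t\ll n$,
the two counts are independent binomial variables with
\[
  \E N_W(t)\sim c_Wnt^{-p},\qquad \E N_M(t)\sim c_Mn(t/n)^q .
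\]

At $t=xn^{1/p}$ these means are asymptotic to $c_Wx^{-p}$ and
$c_Mx^qn^{q(1/p+1/q-1)}$. Poisson convergence and Theorem~\ref{thm:main} give the
limit laws in (i) and (ii), using $R=\ba B\tau(\mu_M)$. In case (i), this
calculation, its mirror image and Lemma~\ref{lem:tight} show that the medians given
the scores satisfy $\ln t_M=(1/p)\ln n+O_P(1)$ and
$\ln t_W=(1-1/q)\ln n+O_P(1)$. Now apply Theorem~\ref{thm:core}(ii).

In case (iii), the two expressions for the means agree at the stated value of the
level. Their common value has order $n^{1-pq/(p+q)}$, which diverges. By Chebyshev's
inequality, both $T_M$ and $T_W$ are within a factor $1+o_P(1)$ of the stated level.
Apply Theorems~\ref{thm:main} and~\ref{thm:core}(i).
\end{proof}

\section{Summary}

The rank theorems of \cite{ABSTZ21} have three parts: proportionality,
concentration, and the orders $\ln n$ and $n/\ln n$. Proportionality, with capped
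reciprocal scores, extends to all markets satisfying Assumption~\ref{as:regular}.
The other two parts can fail because of a few agents, and the median law describes
the outcome when they do.

We have identified the law of each extreme level separately. We expect their joint
law to be that of $(T_M,T_W)$, but have not proved it. Our assumption also excludes
scores uniform on $(0,1]$, whose reciprocals have infinite mean.

\appendix

\section{Coupling the run with the clocks}\label{app:coupling}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
For $x\le L$ we have $H'(x)=\sum_we^{-\alpha_wx}\ge ne^{-L}$. By
Assumption~\ref{as:regular}, we can choose a constant $h$ such that, for large $n$,
\begin{equation}\label{eq:h}
  \sum_we^{-\alpha_wh}\le\tfrac12\eps ne^{-L}.
\end{equation}
Put $\theta=h/t$, which tends to $0$.

\emph{Step 1: a second construction of the run.}
We generate proposals of value below and above $\theta$ separately, from the
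following independent ingredients.
\begin{itemize}
\item Each woman has a Poisson process $\Pi_w$ of intensity $\alpha_w$ on
  $[0,t]\times[0,\theta]$. A point $(s,y)$ has \emph{height} $y$, \emph{appears} at
  time $s$, and carries an independent uniform label in $[0,1]$.
\item Each pair has a variable $X'_{mw}\sim\Exp(\alpha_we^{-\beta_m\theta})$ and a
  value $Y'_{mw}$ with $Y'_{mw}-\theta\sim\Exp(\beta_m)$.
\end{itemize}
Suppose $m$ is active and has not yet proposed to $w$. If a point of $\Pi_w$ appears
with height $y$ and label at most $e^{-\beta_my}$, he proposes to her with value
$y$. If his position reaches $X'_{mw}$, he proposes to her with value $Y'_{mw}$. The
first rule gives the rate \eqref{eq:rate} for $y\le\theta$, and the second gives it
for $y>\theta$. So this process has the law of the run. We complete the market by
drawing $(X,Y)$ from its conditional law given the run.

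Let $\mathcal F_0$ record the heights of the points in every $\Pi_w$, but not their
times or labels. Let $\mathcal F_s$ also record the run up to time $s$, and the times
and labels of the points that have appeared. Given $\mathcal F_0$, the times of the
points are independent and uniform on $[0,t]$. In this filtration, therefore, each
remaining point appears at rate $1/(t-s)$. The rates of proposals made by the second
rule are unchanged.

\emph{Step 2: the exponential variables.}
Let $Z$ be the set of women with $\Pi_w=\emptyset$. It is
$\mathcal F_0$-measurable. Say that $m$ makes a \emph{catch} when the lowest point of
a nonselective woman appears and causes him to propose to her. This is the best
proposal she can receive during the run. So he is held until the run ends, and is
never active again.

Consider the following counting processes, all stopped at $\sigma$:
\begin{itemize}
\item for each man $m$, the number $C_m$ of his catches;
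\item for each man $m$, the number $J_m$ of points that appear while he is active
  and are not catches;
\item for each woman $w$, the indicator that $w\in Z$ and she has received a
  proposal.
\end{itemize}
Women in $Z$ receive proposals only by the second rule, so these processes almost
surely have no common jumps. Lemma~\ref{lem:time} represents them by independent
Poisson processes that are independent of $\mathcal F_0$. Let $E_m$ be the first
arrival time of the Poisson process for $C_m$, and let $E'_w$ be that of the Poisson
process for $w$. Define
\[
  E_w=\begin{cases}
    \alpha_wt\cdot(\text{the lowest height in }\Pi_w)&\text{if }w\notin Z,\\
    \alpha_wh+E'_w&\text{if }w\in Z.
  \end{cases}
\]
The heights in $\Pi_w$ form a Poisson process of rate $\alpha_wt$ on $[0,h/t]$. By
memorylessness, the $2n$ variables $E_v$ are independent and $\Exp(1)$.

A woman outside $Z$ has $E_w\le\alpha_wh$. A woman in $Z$ receives her first proposal
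at rate at most $\alpha_w/\beta_m$ while $m$ is active, so her compensator is at most
$\alpha_w\sum_mx_m$. If she has received a proposal, then
$E'_w\le\alpha_w\sum_mx_m$. This proves (ii).

\emph{Step 3: the rate of catches.}
Let $Q_m(s,x)$ be the number of women $w\notin Z$ whose lowest point appears after
time $s$ and who have $X'_{mw}>x$. For fixed $m$, $s\le t$ and $x\le L$, this is a sum
of $n$ independent indicators. By \eqref{eq:h},
\[
  \E Q_m(s,x)\ge\Big(1-\frac st\Big)\sum_w(1-e^{-\alpha_wh})e^{-\alpha_wx}
  \ge\Big(1-\frac st\Big)\Big(1-\frac\eps2\Big)H'(x).
\]
Apply Hoeffding's inequality for every $m$ on a grid of mesh at most $1/n$ in
$(s/t,x)$. The count is monotone in both arguments, and its mean changes by at most
$2$ across a grid cell. Hence, whp,
\[
  Q_m(s,x)\ge\E Q_m(s,x)-n^{2/3}\qquad\text{for all }m,\ s\le t,\ x\le L .
\]

Suppose $m$ is active at time $s$ and has position $x$. If he has already proposed to
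a woman counted by $Q_m(s,x)$, he did so through a point counted by $J_m$. His rate of
catches is therefore at least
\[
  e^{-\theta}\,\frac{Q_m(s,x)-J_m(s)-k}{t-s}.
\]
We have $t-s\ge\eps t$ and $H'(x)\ge ne^{-L}$. So for large $n$, as long as
$J_m\le n^{2/3}$, this rate is at least
\begin{equation}\label{eq:catch}
  (1-\eps)H'(x)/t .
\end{equation}

\emph{Step 4: the bound holds throughout the run.}
With high probability there are at most $2hn$ points in total. Then $J_m$ has rate at
most $2hn/(\eps t)$ while $m$ is active. During his first $t/\sqrt n$ units of active
time, its compensator is at most $2h\sqrt n/\eps$. By a Poisson tail bound and a union
bound, whp every man has $J_m\le n^{2/3}$ throughout this period, so that
\eqref{eq:catch} applies.

The compensator of $C_m$ never exceeds $E_m$, because $m$ stops at his first catch. If
he were active for $t/\sqrt n$ units of time, \eqref{eq:catch} would make this
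compensator at least $(1-\eps)e^{-L}\sqrt n$. But $\max_mE_m\le2\ln n$ whp. So whp no
man is active for that long, and \eqref{eq:catch} holds whenever he is active. Since
$ds=\beta_m\,dx$ during that time,
\[
  E_m\ge\int_0^{x_m}(1-\eps)\frac{H'(x)}{t}\,\beta_m\,dx
  =(1-\eps)\frac{\beta_mH(x_m)}{t}.
\]
This proves (i).
\end{proof}

\section{Proofs for the ranks after a long run}\label{app:rank}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Let $\mathcal G$ be the event that $\sigma\ge s_0$ and the conclusions of
Corollary~\ref{cor:good} hold. It suffices to work on $\mathcal G$. All positions below
are taken at time $s_0$, and $\mu$ is any matching that extends the run.

\emph{Sets of men.}
We have $\sum_m\beta_mz_m=t+o_P(t)$ and $\sum_m\beta_mx_m=(1-5\eps)t$. Men who are not
ordinary contribute $o_P(t)$ to the second sum. Hence
\[
  \sum_{m\text{ ordinary}}\beta_m\big((1+2\eps)z_m-x_m\big)\le7\eps t+o_P(t),
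\]
and every term is nonnegative. Keep only the men of $S$ with $\beta_m\ge\sqrt\eps$, and
apply Lemma~\ref{lem:sums} to them. This gives
\[
  \sum_{m\in S\text{ ordinary}}x_m
  \ge\frac tn\sum_{m\in S}u_m-\big(\rho(\sqrt\eps)+7\sqrt\eps\big)t-o_P(t).
\]
An ordinary man has $x_m\le2\delta\le\eps$, so Lemma~\ref{lem:values} gives
$r_m(\mu)\ge(1-2\eps)n\ba x_m-D_m$. Finally, $\sum_mD_m=O_P(n)=o_P(nt)$ and
$\sum_{m\in S}u_m\ge\kappa n$. The claimed bound on $\ell_S(\mu)$ follows.

\emph{Sets of women.}
Let $b_w$ be the best value that $w$ has received by time $s_0$, with $b_w=\infty$ if
she has received none. Fix a constant $K\ge1/\bb$. By Lemma~\ref{lem:values} and
$r_w\le n$,
\begin{equation}\label{eq:wrank}
  r_w(\mu)\le(1+\eps)n\bb\min(b_w,K)+D_w .
\end{equation}
Put $\lambda_w=(1-6\eps)\alpha_wt$, and define
\[
  V(y)=\mathbf 1_{\mathcal G}\,\#\{w\in S:b_w>y\},\qquad
  v(y)=\sum_{w\in S}\exp\big(-\lambda_w(1-e^{-y})\big).
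\]
Fix $y$. Lemma~\ref{lem:thresholds} and Corollary~\ref{cor:good}(iii) show that
$V(y)\le\#\{w\in S:F_w\ge\lambda_w(1-e^{-y})\}$. The right side is a sum of independent
indicators with mean $v(y)$. Therefore $\E(V(y)-v(y))_+\le\sqrt{v(y)}$.

Consider the integral over $[0,K]$ of the term of $v$ that belongs to $w$. For fixed
$c>0$, it is $(1+o(1))/\lambda_w$ uniformly over $\alpha_w\ge c$, because
$\lambda_w\to\infty$. For every $w$ it is at most $\min(K,(1+K)/\lambda_w)$, because
$1-e^{-y}\ge y/(1+K)$ on $[0,K]$. The latter bound is $O(u_w/t)$ by \eqref{eq:cap}.
Letting $c\to0$ in Assumption~\ref{as:regular} gives
\[
  I:=\int_0^Kv(y)\,dy\le\frac{\sum_{w\in S}u_w}{(1-6\eps)t}+o(n/t).
\]
By Cauchy--Schwarz, $\E\int_0^K(V-v)_+\,dy\le\sqrt{KI}=o(n/t)$. So on $\mathcal G$,
\[
  \sum_{w\in S}\min(b_w,K)=\int_0^KV(y)\,dy
  \le\frac{\sum_{w\in S}u_w}{(1-6\eps)t}+o_P(n/t).
\]
Sum \eqref{eq:wrank} over $S$ and use $\sum_wD_w=O_P(n)=o_P(n^2/t)$. We obtain
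$\ell_S(\mu)\ge\frac{1-6\eps}{1+\eps}t-o_P(t)$, which is at least $(1-8\eps)t$ whp.
\end{proof}

\section{Proofs for the number of stable partners}\label{app:core}

Let $w$ be a uniformly random woman, chosen independently of the market. Let
$y_1>\dots>y_N$ be her values for her stable husbands. Thus $y_1$ is her value in
$\mu_M$, and $y_N$ is her value in $\mu_W$.

\begin{lemma}\label{lem:typical}
Both $\ln(t_My_1)$ and $\ln(t_Wy_N)$ are tight.
\end{lemma}
\begin{proof}
Fix $*\in\{M,W\}$ and let $m=\mu_*(w)$. Given the market, $m$ is a uniformly random
man. Theorem~\ref{thm:main}, Lemma~\ref{lem:tight} and Markov's inequality give
$r_m(\mu_*)=O_P(t_*)$ and $r_w(\mu_*)=O_P(n/t_*)$. By Lemma~\ref{lem:values},
$X_{mw}=O_P(t_*/n)$ and $Y_{mw}=O_P(1/t_*)$.

For the lower bound, fix $K,\eta>0$. The expected number of pairs in the whole market
with $X\le Kt_*/n$ and $Y\le\eta/t_*$ is at most $K\eta n$. Hence
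\[
  \P[Y_{mw}\le\eta/t_*]\le K\eta+\P[X_{mw}>Kt_*/n].
\]
Choose $K$ large and then $\eta$ small.
\end{proof}

\begin{lemma}\label{lem:records}
There are independent uniform variables $U_1,U_2,\dots$ on $(0,1)$ such that
$e^{-y_1}U_i\le y_{i+1}/y_i\le U_i$ for all $i<N$.
\end{lemma}
\begin{proof}
We use the following enumeration from \cite{KMP90}, which is valid for all complete
strict preferences. After DA ends, let $w$ reject her husband and all later proposers,
and continue until some man has been rejected by every woman. Her remaining stable
husbands are exactly those men who, during this continuation, make her a proposal
better than all her earlier ones.

The value $Y_{mw}$ need not be examined until $m$ proposes to $w$. Condition on the
past and on the event that his proposal beats the current record $y_i$. Its value is
then $\Exp(\beta_m)$ conditioned to lie below $y_i$. With $f(y)=1-e^{-\beta_my}$, the
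variable $U_i=f(y_{i+1})/f(y_i)$ is therefore conditionally uniform. After the last
record, extend the sequence by fresh uniform variables. Concavity of $f$ gives
$y_{i+1}/y_i\le U_i$. The bounds $\beta_mye^{-y}\le f(y)\le\beta_my$ give the other
inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
By symmetry, it suffices to count the stable partners of women.

(i) Let $\phi(x)=\arctan\ln(x/t_M)$. By Theorem~\ref{thm:main}(i),
\[
  \E\big[\phi(\tau(\mu_W))-\phi(\tau(\mu_M))\big]
  =\E\big[\phi(T_W)-\phi(T_M)\big]+o(1).
\]
Both integrands are nonnegative, and both $\ln(\tau(\mu_M)/t_M)$ and $\ln(T_M/t_M)$ are
tight. So each expectation tends to $0$ exactly when the corresponding ratio tends to
$1$ in probability. This proves the equivalence.

Suppose the ratios tend to $1$. By Theorem~\ref{thm:main}(ii) with $S=W$, the women's
total ranks in $\mu_M$ and $\mu_W$ differ by $o_P(n^2/t_M)$. Each woman's difference is
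nonnegative, so $r_w(\mu_M)-r_w(\mu_W)=o_P(n/t_M)$. Lemmas~\ref{lem:values}
and~\ref{lem:typical}, with $\eps$ arbitrarily small, give
$r_w(\mu_M)=(1+o_P(1))n\bb y_1$. Thus $r_w(\mu_W)=(1+o_P(1))n\bb y_1$ as well. The upper
bound in Lemma~\ref{lem:values} now gives $y_N/y_1\to1$ in probability. If $N\ge2$, then
$y_N/y_1\le U_1$. So for every $\gamma>0$,
\[
  \P[N\ge2]\le\P[U_1>1-\gamma]+o(1)\le\gamma+o(1).
\]

(ii) By Lemma~\ref{lem:typical}, $y_1=o_P(1)$ and
$\ln(y_1/y_N)=\ln(t_W/t_M)+O_P(1)$, which diverges. By Lemma~\ref{lem:records},
\[
  \sum_{i<N}\ln(1/U_i)\le\ln(y_1/y_N)\le\sum_{i<N}\ln(1/U_i)+Ny_1 .
\]
It follows that $N\to\infty$ in probability. By the strong law of large numbers, both
outer expressions are $(1+o_P(1))N$.
\end{proof}

\section{Lemmas in probability theory}\label{app:prob}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
The logarithm of an $\Exp(1)$ variable has a log-concave density. It therefore
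satisfies a Poincar\'e inequality $\Var f\le C\,\E(f')^2$ for Lipschitz $f$, with an
absolute constant $C$ \cite{Bob99}. By the Efron--Stein inequality,
$\Var f\le C\,\E\|\nabla f\|^2$ for Lipschitz functions of any number of independent
copies. The variable $\ln T_*$ is an order statistic of translates of the variables
$\pm\ln E_v$. Its gradient has norm $1$ almost everywhere, so $\Var(\ln T_*)\le C$.
Tightness follows because a median is within one standard deviation of the mean.

Let $t=\ln n/(2B)$. Each woman's clock exceeds $t$ with probability at least
$n^{-1/2}$, so whp at least $\sqrt n/2$ of them do. A man with $\beta_m<\ln^3n/n$ has
$u_m\ge n/\ln^3n$, so there are at most $B\ln^3n$ such men. Every other man has
$\P[\xi_m\le t]\le e^{-2\ln^2n}$. Hence whp fewer than $n$ clocks are at most $t$, that
is, $T_M>\ln n/(2B)$. By symmetry, $T_W<2An/\ln n$ whp. So both medians are moderate.
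\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:values}]
For an integer $j\ge1$, let $N_j=\#\{w:X_{mw}\le j/(n\ba)\}$. This is a sum of
independent indicators. Its mean is at most $j$, and it is at least $(1-\eps)j$ when
$j\le\eps n\ba$. Put
\[
  D_m=2+\sum_{j\ge1}\big(N_j-(1+\eps)j\big)_+
       +\sum_{1\le j\le\eps n\ba}\big((1-2\eps)j-N_j\big)_+ .
\]
By Chernoff bounds, the expectations of the summands decay exponentially in $j$, at a
rate that depends only on $\eps$. So $\E D_m=O(1)$. The inequalities for general $x$
follow by rounding to the neighboring grid points, and the term $2$ covers the rounding
error. The argument for the women is the same.
\end{proof}

\end{document}
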